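# Distributed PCA and the Exact Order of the Eigen-Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the eigenvalues used in Principal Component Analysis (PCA) move when the data reach a coordinator through noisy local filters. Huang, Nguyen, Garofalakis, Jordan, Joseph and Taft bounded this eigen-error by the Frobenius norm of the covariance perturbation. We determine its expected value up to constant factors for every data matrix, with no condition on rank or eigengaps. The formula weights each eigenvalue by an *effective multiplicity* between $1$ and the number $n$ of monitors. The earlier bound corresponds to setting all multiplicities equal to $n$, and can be too large by a factor of $\sqrt n$. Our upper bound allows non-Gaussian errors whose variance depends on the monitor. The matching lower bound holds when the variances are equal and the errors have no skew.

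## 1 Introduction

A monitoring system that cannot ship every measurement to one site must analyze approximate data. Its designer needs to know how much approximation the analysis can absorb, since a pessimistic estimate wastes bandwidth.

A standard example is the PCA-based detector of network anomalies due to Lakhina et al. [11]. In the distributed version of Huang et al. [10], a monitor stays silent while its signal remains within a given slack of a predicted value. The slack is chosen from a bound on the root mean square error of the covariance eigenvalues. That bound comes from Mirsky's inequality, so it charges for the whole perturbation, including the part that only rotates eigenvectors.

In this paper, we identify how much of the perturbation moves the eigenvalues. At noise level $\sigma$, a group of $q$ singular values behaves like a multiple singular value when it fits in a window of width about $\sigma\sqrt q$. Counting such groups gives an explicit tolerance that bounds the expected eigen-error from above and below, for each individual data matrix.

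**Prior Work.** Improvements of Weyl's inequality under random noise were obtained in [15, 7, 17]. They concern leading eigenvalues or singular values, and are most effective for signals of low rank. Asymptotic expansions of the whole spectral measure under a small perturbation appear in [2]. The universality theory of [4] allows an arbitrary signal. However, its error for singular values contains a term of order $\sigma m^{1/3}$ for a window of length $m$, while we must resolve displacements of order $\sigma$.

The closest work is that of Hu, Song and Wu [9]. For a square matrix plus Gaussian noise, they determine the expected least singular value up to constants. They also show that the expected eigenvalues majorize the roots of the expected characteristic polynomial, from which the square Gaussian case of our auxiliary Proposition 3 can be deduced. We know of no earlier two-sided estimate of the eigen-error that holds for all spectra, even with Gaussian noise.

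We use several existing ideas. Conditional expected characteristic polynomials come from Marcus, Spielman and Srivastava [14], and a matrix-valued measure like the one in Lemma 7 appears in [12]. The equal-variance flow of the roots is studied in [13, 6, 9], and its monotonicity in the initial data is proved in [9] for square matrices. Our functional $\mathcal I$ is a weighted form of finite free Fisher information [8]. Estimating the displacement of a flow through a nearby point of low speed is a device from the theory of monotone operators [5].

**Organization.** Section 2 sets up the model. Section 3 states the main theorem and derives it from three propositions, which are proved in the appendix. Section 4 evaluates the formula on model spectra, and Section 5 concludes.

## 2 Problem description and background

There are $n$ monitors and a window of $m\ge n$ time steps. The data form an arbitrary fixed real $m\times n$ matrix $Y$, and the coordinator sees $\hat Y=Y+W$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $A=Y^TY$ and $\hat A=\hat Y^T\hat Y$. Put $s_j=\sqrt{\lambda_j}$. The *eigen-error* is
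$$\epsilon_{eig}=\Big(\frac1n\sum_{j=1}^n(\hat\lambda_j-\lambda_j)^2\Big)^{1/2}=\frac{\|\hat\lambda-\lambda\|}{\sqrt n}.$$

Fix $\sigma>0$ and $K\ge1$. We always assume the first two conditions below. The third is used only for lower bounds.

1. The entries of $W$ are independent with mean zero. Those in column $i$ have variance $\sigma_i^2\le\sigma^2$.
2. Every entry satisfies $\mathbb EW_{ti}^8\le(K\sigma)^6\,\mathbb EW_{ti}^2$.
3. All $\sigma_i$ equal $\sigma$, and $\mathbb EW_{ti}^3=0$.

Errors bounded by a slack $\delta$ satisfy Assumption 2 whenever $K\sigma\ge\delta$. Independent Gaussian, uniform or random-sign errors of mean zero and variance $\sigma^2$ satisfy all three assumptions with $K=3$. The analysis in [10] assumes radially symmetric columns with i.i.d. entries, which for $m\ge2$ forces them to be Gaussian.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $K$, and $a\asymp b$ if also $b\lesssim a$. The main bound of [10] is $\mathbb E\epsilon_{eig}\le Tol_F$. For equal variances, in the form derived in the appendix of [10],
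$$Tol_F^2\asymp\sigma^2\sum_j\lambda_j+m^2\sigma^4. \tag{1}$$

## 3 The eigen-error of distributed PCA

### 3.1 Overview of our approach

We split the motion of the eigenvalues into drift and fluctuation. The polynomial
$$p(z)=\mathbb E\det(zI-\hat A)$$
has real roots $\gamma_1\ge\dots\ge\gamma_n\ge0$, and we call $\gamma-\lambda$ the drift. The roots repel one another as the noise grows, and we estimate the resulting displacement from both sides. This settles the problem when the spectrum is crowded.

Otherwise the fluctuation can be as large as the drift. We then need a separate argument showing that the eigenvalues cannot stay near their original positions. It rests on a second moment bound for the characteristic polynomial.

### 3.2 Tracking of eigenvalues

The *effective multiplicity* $n_j\in\{1,\dots,n\}$ is the largest integer $q$ such that
$$\#\{l:\ |s_l-s_j|\le\sigma\sqrt q\}\ \ge\ q .$$
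Define
$$Tol_*^2=\frac{\sigma^2}{n}\sum_{j=1}^n n_j\lambda_j+m^2\sigma^4. \tag{2}$$

**Theorem 1.** *For every $Y$, under Assumptions 1 and 2,*
$$(\mathbb E\epsilon_{eig}^2)^{1/2}\lesssim Tol_* .$$
*If Assumption 3 also holds, then*
$$\mathbb E\epsilon_{eig}\asymp(\mathbb E\epsilon_{eig}^2)^{1/2}\asymp Tol_* .$$

By scaling, we take $\sigma=1$ in the rest of this subsection and in the appendix. Put
$$T^2=n\,Tol_*^2=\sum_jn_j\lambda_j+nm^2 .$$
For $y$ in $\mathcal Y=\{y_1>\dots>y_n>0\}$, define
$$c_{jl}(y)=\frac{y_j+y_l}{y_j-y_l}\quad(j\ne l),\qquad c_{jj}(y)=0,\qquad \mathcal I(y)=\sum_{j,l}c_{jl}(y)^2 .$$

**Proposition 2 (drift).** *We have $\|\gamma-\lambda\|\lesssim T$. Under Assumption 3, moreover, $\gamma\in\mathcal Y$, $\mathcal I(\gamma)\lesssim T^2$, and*
$$T^2\lesssim\|\gamma-\lambda\|^2+\operatorname{tr}A+nm^2 .$$

**Proposition 3 (comparison).** $\mathbb E\|\hat\lambda-\gamma\|^2\lesssim\operatorname{tr}A+mn$.

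**Proposition 4 (fluctuation).** *Let Assumption 3 hold and let $L\ge1$. There are $M,c>0$, depending only on $K$ and $L$, with the following property. If $T^2\le L\operatorname{tr}A$ and $\operatorname{tr}A\ge Mnm^2$, then $\mathbb E\|\hat\lambda-\lambda\|\ge c\sqrt{\operatorname{tr}A}$.*

*Proof of Theorem 1.* The upper bound follows from Propositions 2 and 3, since $\operatorname{tr}A+mn\le T^2$.

For the lower bound, put $D=\mathbb E\|\hat\lambda-\lambda\|$. Since $\mathbb E\operatorname{tr}\hat A-\operatorname{tr}A=mn$, we have $D^2\ge nm^2$. Proposition 3 gives $\|\gamma-\lambda\|^2\lesssim D^2+\operatorname{tr}A$. Proposition 2 then gives
$$T^2\le C_1(D^2+\operatorname{tr}A)$$
for some $C_1=C_1(K)\ge1$. Take $L=2C_1$ and the corresponding $M$.

If $T^2>L\operatorname{tr}A$, then $T^2\le2C_1D^2$. If $\operatorname{tr}A<Mnm^2$, then $T^2\le C_1(1+M)D^2$. In the remaining case, Proposition 4 gives $D\ge cT/\sqrt L$. ∎

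### 3.3 Effects on the choice of slack

Suppose the errors are uniform on $[-\delta,\delta]$, and the target eigen-error is $\epsilon$. Let $\sigma_*=\sup\{\sigma:Tol_*(\sigma)\le\epsilon\}$. Each $n_j$ is nondecreasing in $\sigma$, and hence so is $Tol_*(\sigma)/\sigma$. By Theorem 1, there are absolute constants $c,C$ such that $\delta\le c\sigma_*$ meets the target in expectation and $\delta\ge C\sigma_*$ misses it. Thus $\sigma_*$ is the largest admissible slack up to a constant factor.

There is also a simpler bound that needs no information about spacings.

**Corollary 5.** *Under Assumptions 1 and 2,*
$$\mathbb E\epsilon_{eig}^2\lesssim\frac{\sigma^2}{n}\sum_j j\lambda_j+m^2\sigma^4 .$$

*Proof.* If $s_j\ge2\sigma\sqrt{n_j}$, at least $n_j$ eigenvalues are at least $\lambda_j/4$, so $n_j\lambda_j\le4\sum_l\min(\lambda_j,\lambda_l)$. Otherwise $n_j\lambda_j\le4\sigma^2n^2$. Sum over $j$ and use $\sum_{j,l}\min(\lambda_j,\lambda_l)=\sum_j(2j-1)\lambda_j$. ∎

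## 4 Evaluation

We compare (1) and (2) analytically, under Assumption 3. With $\bar n=\sum_jn_j\lambda_j/\operatorname{tr}A$,
$$Tol_*^2=\frac{\bar n}{n}\,\sigma^2\operatorname{tr}A+m^2\sigma^4 .$$
When the first term dominates, $Tol_F$ therefore overestimates the error by a factor of order $\sqrt{n/\bar n}$. The table gives this factor for some model spectra.

| Spectrum | Order of $Tol_F/\mathbb E\epsilon_{eig}$ |
|---|---|
| All singular values equal | $1$ |
| $r$ equal singular values larger than $\sigma\sqrt n$, the rest zero | $\sqrt{n/r}$ |
| Singular values evenly spaced at distance $d$ | $\big(n/\min\{n,\,1+\sigma^2/d^2\}\big)^{1/2}$ |
| All gaps between singular values at least $\sigma$ | $\sqrt n$ |

The last row needs only gaps of the size of one error entry, although $\|W\|$ is of order $\sigma\sqrt m$. The second row models traffic dominated by a few principal components.

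## 5 Conclusion

We have determined the order of the expected eigen-error for every data matrix, and with it the order of the largest admissible uniform slack.

The constants are not optimized, so we make no numerical claim for small networks. With unequal variances we prove only the upper bound. It uses the largest variance, and $Tol_F$ may be smaller when a few monitors carry most of the noise. As in [10], independence of the filtering errors is a modelling assumption.

## References

[1] Benamou, J.-D. and Brenier, Y. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84 (2000).

[2] Benaych-Georges, F., Enriquez, N. and Michaïl, A. Empirical spectral distribution of a matrix under perturbation. arXiv:1701.02597.

[3] Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Brailovskaya, T. and van Handel, R. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.

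[5] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[6] Cuenca, C. and McSwiggen, C. The rectangular finite free heat flow. arXiv:2606.06859.

[7] Eldridge, J., Belkin, M. and Wang, Y. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516.

[8] Garza-Vargas, J., Srivastava, N. and Stier, Z. Finite free information inequalities. arXiv:2602.15822.

[9] Hu, X., Song, Z. and Wu, X. Least singular values of Gaussian matrices with deterministic shifts. arXiv:2610.27008.

[10] Huang, L., Nguyen, X., Garofalakis, M., Jordan, M., Joseph, A. D. and Taft, N. Distributed PCA and network anomaly detection. Technical Report UCB/EECS-2006-99, 2006.

[11] Lakhina, A., Crovella, M. and Diot, C. Diagnosing network-wide traffic anomalies. *ACM SIGCOMM*, 2004.

[12] Lin, F. and Zhou, H. Improved bounds for the Bilu–Linial conjecture via spectral recovery from mixed determinantal polynomials. arXiv:2609.15715.

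[13] Marcus, A. W. Finite free point processes. arXiv:2205.00495.

[14] Marcus, A. W., Spielman, D. A. and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182 (2015).

[15] O'Rourke, S., Vu, V. and Wang, K. Random perturbation of low rank matrices: Improving classical bounds. arXiv:1311.2657.

[16] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Wang, K. Analysis of singular subspaces under random perturbations. arXiv:2403.09170.

## 6 Appendix

We first collect the standard tools and analyze the effect of one monitor. We then prove Propositions 2, 3 and 4. Throughout, $\sigma=1$ and $\alpha=m-n+1$. The columns of $\hat Y$ are $X_i=Y_i+W_i$, and $e_i=\mathbb E\|X_i\|^2$.

### 6.1 Background

**Stable polynomials** [14, Sections 3–4]. Let $v_l\in\mathbb R^m$ be independent random vectors, possibly constant, with finite second moments. For $a\in\mathbb R^m$,
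$$\mathbb E\det\Big(zI+waa^T-\sum_lv_lv_l^T\Big)=\prod_l(1-\partial_{z_l})\det\Big(zI+waa^T+\sum_lz_l\,\mathbb Ev_lv_l^T\Big)\Big|_{z_l=0}. \tag{3}$$
The determinant on the right is real stable, and the operations applied to it preserve stability. So (3) has no zero with $\operatorname{Im}z>0$ and $\operatorname{Im}w\ge0$. The finite support assumed in [14] is immaterial, because the left side is affine in each $v_lv_l^T$.

**Cauchy transforms.** Suppose a real rational function vanishes at infinity and has nonpositive imaginary part on the upper half-plane. Then it is the Cauchy transform $\int\nu(dr)/(z-r)$ of a finitely supported positive measure. If $\nu$ has mass one, the reciprocal has the form $z+b-\int\nu'(dr)/(z-r)$, with $b$ real and $\nu'\ge0$.

**Transport.** For measures on $\mathbb R$ with equal mass and finite fourth moments, let $d(\rho,\rho')$ be the quadratic Wasserstein distance between their images under $\xi\mapsto\xi|\xi|$. It equals the $L^2$ distance between the quantile functions of these images, and $d^2$ is convex in each argument. For a $C^1$ path of distribution functions $F_t$ with positive densities $\rho_t$ and constant mass,
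$$d(\rho_0,\rho_1)\le2\int_0^1\Big(\int\xi^2\,\frac{(\partial_tF_t)^2}{\rho_t}\,d\xi\Big)^{1/2}dt. \tag{4}$$
This is the easy half of the formula in [1]. Each quantile moves with velocity $-\partial_tF_t/\rho_t$, and (4) follows from Minkowski's inequality.

**Efron–Stein and decoupling.** Let $\Theta$ be a square-integrable Hilbert-valued function of independent variables, and let $\Theta_i$ not depend on the $i$th variable. Then $\mathbb E\|\Theta-\mathbb E\Theta\|^2\le\sum_i\mathbb E\|\Theta-\Theta_i\|^2$ [3, Theorem 3.1, applied to each coordinate].

Let $w$ have independent centered entries, let $w'$ be an independent copy, and let $B$ have zero diagonal. Then $\mathbb E(w^TBw)^4\le4^4\,\mathbb E(w^TBw')^4$ [16, Theorem 6.1.1].

### 6.2 Analysis of a single monitor

**Lemma 6.** *Let $B$ be complex symmetric, $Z=X_i^TBX_i-\mathbb EX_i^TBX_i$ and $v=\mathbb E\|BX_i\|^2$. Then $\mathbb E|Z|^2\le\kappa^2v$ for some $\kappa=\kappa(K)$, and $\mathbb E|Z|^4\lesssim v(v+\|B\|^2)$.*

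*Proof.* The quantity $v$ adds over the real and imaginary parts of $B$, so we may take $B$ real. Write $w=W_i$. Assumption 2 and Hölder's inequality give $\mathbb Ew_t^4,\ \mathbb Ew_t^8\lesssim\sigma_i^2\le1$. Let $B^\circ$ be the off-diagonal part of $B$. Then
$$v=\|BY_i\|^2+\sigma_i^2\|B\|_F^2,\qquad Z=2\langle BY_i,w\rangle+\sum_tB_{tt}(w_t^2-\sigma_i^2)+w^TB^\circ w .$$
Each of the three terms has variance $\lesssim v$.

Independent centered variables satisfy $\mathbb E(\sum\xi_t)^4\le3(\sum\mathbb E\xi_t^2)^2+\sum\mathbb E\xi_t^4$. So the first two terms have fourth moments $\lesssim v^2+\|B\|^2v$. By decoupling and the same inequality, the third has fourth moment
$$\lesssim\mathbb E\|B^\circ w\|^4\le v^2+\operatorname{Var}\big(w^T(B^\circ)^2w\big)\lesssim v^2+\|B\|^2v .$$
The last step uses the variance bound with $Y_i=0$, and $\|B^\circ\|\le2\|B\|$. ∎

For $J\subseteq[n]$, let
$$p_J(z)=\mathbb E\big[\det(zI-\hat A)\mid X_l,\ l\in J\big].$$
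Define $p_J^{(i)}$ in the same way with row and column $i$ of $\hat A$ deleted, so that $\sum_ip_J^{(i)}=p_J'$. The roots of $p_J$ are real by (3). They are nonnegative because $(-1)^np_J>0$ on $(-\infty,0)$. Let $\mu_J$ be the counting measure of the $2n$ roots of $p_J(\zeta^2)$.

For fixed $J$ and $i$, and nonreal $\zeta$, put
$$g(\zeta)=\frac{\zeta\,p_J^{(i)}(\zeta^2)}{p_J(\zeta^2)},\qquad u(\zeta)=\frac{p_{J\cup i}(\zeta^2)}{p_J(\zeta^2)}-1 .$$
We write $\mathbb E_i$ for expectation over $X_i$ alone.

**Lemma 7.** *The function $g$ is the Cauchy transform of a symmetric probability measure $\nu=\nu_{J,i}$, and $\sum_{i=1}^n\nu_{J,i}=\mu_J/2$.*

*Suppose $i\notin J$. Then $\int r^2d\nu=e_i$, $\mathbb E_iu=0$, and $1+u(\zeta)\notin(-\infty,0]$. For a finite combination $U=\sum_ab_au(\zeta_a)$, put $\phi(r)=\sum_ab_a/(\zeta_a-r)$ and $S=\sum_a|b_ag(\zeta_a)|/|\operatorname{Im}\zeta_a|$. Then*
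$$\mathbb E_i|U|^2\le\kappa^2\operatorname{Var}_\nu\phi,\qquad \mathbb E_i|U|^4\lesssim\operatorname{Var}_\nu\phi\,(\operatorname{Var}_\nu\phi+S^2). \tag{5}$$

*Proof.* Let $N=\sum_{l\ne i}X_lX_l^T$, and let $\mathbb E'$ be expectation given the columns in $J\setminus i$. Put
$$P(z)=\mathbb E'\det(zI-N)=z^\alpha p_J^{(i)}(z),\qquad R(z)=\mathbb E'\operatorname{adj}(zI-N)/P(z).$$
By (3), $1+w\,a^TR(z)a\ne0$ when $z$ and $w$ lie in the upper half-plane. Hence $a^TRa$ is a Cauchy transform, of mass $\|a\|^2$, for every real $a$. By polarization, $R$ has simple poles in $[0,\infty)$ with positive semidefinite residues summing to $I$. Therefore
$$\zeta R(\zeta^2)=\int\frac{Q(dr)}{\zeta-r}$$
for a symmetric, positive semidefinite matrix-valued measure $Q$ of total mass $I$.

The matrix determinant lemma gives
$$p_{J\cup i}(z)=z\,p_J^{(i)}(z)\big(1-X_i^TR(z)X_i\big). \tag{6}$$
Thus
$$\frac{p_{J\cup i}(\zeta^2)}{\zeta p_J^{(i)}(\zeta^2)}=\zeta-\int\frac{X_i^TQ(dr)X_i}{\zeta-r}.$$
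The same formula holds for $p_{J\setminus i}$, with $X_i^TQX_i$ replaced by the measure $\omega=\mathbb E_iX_i^TQX_i$, which has mass $e_i$.

Both functions are odd and preserve each open half-plane. This gives the representation of $g$ and the claim about $1+u$. Expanding at infinity gives $\int r^2d\nu=e_i$. The identity $\sum_ip_J^{(i)}=p_J'$ gives $\sum_i\nu_{J,i}=\mu_J/2$.

For $i\notin J$, the variable $-U$ is the centered quadratic form of $B=\int\psi\,dQ$, where $\psi(r)=\sum_ab_ag(\zeta_a)/(\zeta_a-r)$. Cauchy–Schwarz gives $\|Bx\|^2\le\int|\psi|^2\,x^*Q(dr)x$ for every vector $x$. Hence $\|B\|\le S$ and $\mathbb E_i\|BX_i\|^2\le\int|\psi|^2d\omega$.

Taking divided differences in $1/g(\zeta)=\zeta-\int\omega(dr)/(\zeta-r)$ yields
$$g(\zeta)g(\zeta')\int\frac{\omega(dr)}{(\zeta-r)(\zeta'-r)}=\int\frac{\nu(dr)}{(\zeta-r)(\zeta'-r)}-g(\zeta)g(\zeta').$$
Applied to the pairs $(\zeta_a,\bar\zeta_{a'})$, this shows that $\int|\psi|^2d\omega=\operatorname{Var}_\nu\phi$. Now use Lemma 6. ∎

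Below, $J_t$ denotes a random set, independent of $W$, that contains each index independently with probability $t$. For a function $G$ of sets,
$$\partial_t\,\mathbb EG(J_t)=\sum_i\mathbb E[G(J_t\cup i)-G(J_t\setminus i)]=\frac1{1-t}\,\mathbb E\sum_{i\notin J_t}[G(J_t\cup i)-G(J_t)]. \tag{7}$$

### 6.3 Analysis of the drift

The effective multiplicities measure the cost of spreading the spectrum out.

**Lemma 8.**

*(a) Some $y\in\mathcal Y$ satisfies $\|y-\lambda\|^2+\mathcal I(y)\lesssim\sum_jn_j\lambda_j+n^3$.*

*(b) Every $y\in\mathcal Y$ satisfies $\sum_jn_j\lambda_j\lesssim\|y-\lambda\|^2+\mathcal I(y)+\operatorname{tr}A+n^3$.*

*Proof.* Put $w_j=\sqrt{n_j}$. For every integer $q>n_j$, fewer than $q$ singular values lie within $\sqrt q$ of $s_j$.

(a) Let $\rho=\sum_jw_j^{-1}\mathbf 1_{[s_j,s_j+w_j]}$. For $w=1,2,4,\dots$, let $\rho_w$ be the part of this sum with $w\le w_j<2w$. Taking $q=4w^2$ shows that fewer than $4w^2$ of its intervals contain any given point, so $\rho_w\le4w$. Hence
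$$\rho^3\le3\sum_w\rho_w\Big(\sum_{w'\le w}\rho_{w'}\Big)^2\lesssim\sum_ww^2\rho_w,\qquad\int r^2\rho^3\,dr\lesssim\sum_j(n_j\lambda_j+n_j^2).$$

Let $\theta$ be the decreasing quantile function of $\rho$ on $(0,n)$. Put $r_j=\theta(j-\frac12)$ and $y_j=r_j^2$. Since $\rho$ arises by moving unit masses from the $s_j$ to the right, $\theta\ge r_j\ge s_j$ on $(j-1,j-\frac12)$. Optimality of the monotone coupling gives
$$\|y-\lambda\|^2\le2\sum_j\big((s_j+w_j)^2-s_j^2\big)^2\lesssim\sum_j(n_j\lambda_j+n_j^2).$$

For $j<l$, Hölder's inequality applied to $l-j=\int_{r_l}^{r_j}\rho$ gives
$$\frac{c_{jl}(y)^2-1}{4}=\frac{y_jy_l}{(y_j-y_l)^2}\le\frac{r_l^2}{(r_j-r_l)^2}\le\frac1{(l-j)^3}\int_{r_l}^{r_j}r^2\rho^3\,dr .$$
For fixed $l-j=h$, almost every point lies in at most $h$ of these intervals. Summing over $h$ gives $\mathcal I(y)\lesssim n^2+\int r^2\rho^3$, which proves (a).

(b) Select disjoint intervals $[s_j-w_j,s_j+w_j]$ greedily, in order of decreasing length. Each $l$ can be assigned to a selected $j$ with $w_l\le w_j$ and $|s_l-s_j|\le2w_j$. Fewer than $4n_j$ indices are assigned to $j$, so
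$$\sum_ln_l\lambda_l\lesssim\sum_{j\text{ selected}}(n_j^2\lambda_j+n_j^3).$$

For selected $j$, the sets $N_j=\{l:|s_l-s_j|\le w_j\}$ are disjoint and have at least $n_j$ elements. Thus the terms $n_j^3$ sum to at most $n^3$. The indices with $n_j\le3$ or $s_j<4w_j$ contribute $\lesssim\operatorname{tr}A+n^3$.

Consider any other selected $j$. If at least $n_j/2$ indices $l\in N_j$ have $|y_l-\lambda_l|>s_jw_j$, they contribute at least $n_j^2\lambda_j/2$ to $\|y-\lambda\|^2$.

Otherwise, some $q\ge n_j/2\ge2$ of the values $y_l$ with $l\in N_j$ lie within $\frac{13}4s_jw_j$ of $\lambda_j$. They are all at least $\frac3{16}\lambda_j$, and their $q-1$ consecutive gaps sum to at most $7s_jw_j$. By convexity, these pairs contribute
$$\gtrsim\lambda_j^2(q-1)^3/(s_jw_j)^2\gtrsim n_j^2\lambda_j$$
to $\mathcal I(y)$. Summing over the disjoint sets $N_j$ proves (b). ∎

**Proof of Proposition 2.** By Lemma 8, it suffices to show that
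$$\|\gamma-\lambda\|\le2\|y-\lambda\|+\mathcal I(y)^{1/2}+3m\sqrt n\qquad\text{for all }y\in\mathcal Y, \tag{8}$$
and, under Assumption 3, that
$$\gamma\in\mathcal Y,\qquad\mathcal I(\gamma)\le4\|\gamma-\lambda\|^2+mn^2. \tag{9}$$

We may assume $\lambda\in\mathcal Y$ and pass to the limit, since $\gamma$ is continuous in $Y$. For (9), note that $\prod_j\gamma_j=\mathbb E\det\hat A$ has the same value as for Gaussian errors, so it is positive. A bound on $\mathcal I$ then keeps the limiting roots distinct.

**The flow of the roots.** Let $p_t$ be the expected characteristic polynomial with $W$ replaced by $\sqrt t\,W$. Let $x(t)$ be its ordered roots, so $x(0)=\lambda$ and $x(1)=\gamma$. The coefficient of $z^{n-k}$ has degree at most $k$ in $t$. Hence
$$\mathcal D(t)=\prod_jx_j^\alpha\prod_{j<l}(x_j-x_l)^2$$
is a polynomial of degree at most $\alpha n+n(n-1)=mn$. Since $\mathcal D(0)>0$, we have $x(t)\in\mathcal Y$ except at finitely many times.

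Take expectations in (6), with $J=\emptyset$, and use $\operatorname{tr}R=P'/P$. Differentiating in the variance of each column gives
$$\partial_tp_t=-(z\partial_z+\alpha)\sum_i\sigma_i^2p_t^{(i)} .$$
By Lemma 7, $\sum_i\sigma_i^2p_t^{(i)}/p_t=\sum_j\tau_j/(z-x_j)$ with $\tau_j=\tau_j(t)\in[0,1]$. Evaluating at a root gives
$$\dot x_j=\alpha\tau_j+x_j\sum_{l\ne j}\frac{\tau_j+\tau_l}{x_j-x_l}=\beta_j+V_j(x),\qquad V_j(y):=\sum_l\frac{\tau_j+\tau_l}2\,c_{jl}(y),$$
where $0\le\beta_j\le m$. Under Assumption 3, $\tau_j=1$ and $\beta_j=m$.

**Upper bound.** For distinct $j,l,k$, direct computation gives
$$c_{jl}c_{jk}+c_{lj}c_{lk}+c_{kj}c_{kl}=1 .$$
Multiply by $\tau_l\tau_k$ and sum. With $C=(c_{jl}(y))$ and $\circ$ the entrywise product, we obtain a discrete form of Cotlar's identity:
$$\|C\tau\|^2+2\langle\tau\circ C\mathbf 1,C\tau\rangle=\sum_{j,l}c_{jl}^2(\tau_l^2+2\tau_j\tau_l)+\sum_{j,l,k\text{ distinct}}\tau_l\tau_k\le3\mathcal I(y)+n^3 .$$
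The case $\tau=\mathbf 1$ gives
$$\|C\mathbf 1\|^2=\mathcal I(y)+n(n-1)(n-2)/3. \tag{10}$$
Since $2V(y)=\tau\circ C\mathbf 1+C\tau$, it follows that $\|V(y)\|^2\le\mathcal I(y)+n^3/3$.

For $j<l$, let $a=x_j-x_l$ and $b=x_j+x_l$, and define $a',b'$ likewise from $y$. Then
$$(a-a')\Big(\frac ba-\frac{b'}{a'}\Big)\le(\sqrt b-\sqrt{b'})^2\le|x_j-y_j|+|x_l-y_l| .$$
Summing over pairs gives $\langle x-y,V(x)-V(y)\rangle\le n^{3/2}\|x-y\|$. So $\|x(t)-y\|$ grows at rate at most $m\sqrt n+n^{3/2}+\|V(y)\|$. This proves (8).

**Lower bound.** Let Assumption 3 hold. Then
$$p_t=e^{-t\mathcal L}p_0,\qquad\mathcal L=z\partial_z^2+\alpha\partial_z .$$
Put $G_j=\sum_{l\ne j}(x_j-x_l)^{-1}$ and $H_j=\sum_{l\ne j}(x_j-x_l)^{-2}$. Then $\dot x_j=\alpha+2x_jG_j$, and $(\log\mathcal D)'=\sum_j\dot x_j^2/x_j\ge0$. In particular, $x(t)\in\mathcal Y$ for all $t\ge0$.

The Jacobian of $V$ has off-diagonal entries $2x_j/(x_j-x_l)^2\ge0$. So the linearized flow preserves nonnegative vectors, which gives
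$$\partial\gamma_l/\partial\lambda_j\ge0. \tag{11}$$
Since $V$ is homogeneous of degree zero, $x-t\dot x$ solves the linearized equation, with initial value $\lambda$. It is therefore nonnegative, and $x_j(t)/t$ is nonincreasing. Hence $\int_0^tx_j\ge tx_j(t)/2$.

Let $\ell_j=x_j\prod_{l\ne j}|x_j-x_l|=|x_jp_t'(x_j)|$. At $x_j$ we have $p_t''/p_t'=2G_j$ and $p_t'''/p_t'=3(G_j^2-H_j)$. Therefore
$$(\log\ell_j)'=\frac{\dot x_j}{x_j}+\frac{(\dot x_j-1-\alpha)p_t''-x_jp_t'''}{p_t'}=\frac\alpha{x_j}+x_jG_j^2+3x_jH_j\ge3x_jH_j .$$
Using $\sum_j(\gamma_j-x_j)=mn(1-t)\ge0$ and $r-1\ge\log r$, we obtain
$$-\frac12\frac d{dt}\|\gamma-x\|^2=m\sum_j(\gamma_j-x_j)+\sum_jx_j\sum_{l\ne j}\Big(\frac{\gamma_j-\gamma_l}{x_j-x_l}-1\Big)\ge\sum_jx_j\log\frac{\ell_j(1)}{\ell_j(t)} .$$
Integrate and exchange the order of integration. Since $\mathcal I(x)\le4\sum_jx_j^2H_j$,
$$\frac12\|\gamma-\lambda\|^2\ge3\int_0^1\sum_j\Big(\int_0^tx_j\Big)x_jH_j\,dt\ge\frac38\int_0^1t\,\mathcal I(x(t))\,dt .$$
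So $\mathcal I(x(t_0))\le4\|\gamma-\lambda\|^2$ for some $t_0\in[\frac12,1]$.

It remains to pass from $t_0$ to time $1$. By (10), $\|\dot x\|^2-\mathcal I(x)$ is constant. With $a$ and $b$ as above,
$$\frac d{dt}\|\dot x\|^2=2\sum_{j<l}\Big(\dot b\,\frac{\dot a}a-b\,\frac{\dot a^2}{a^2}\Big)\le\sum_{j<l}\frac{\dot b^2}{2b}\le\frac n2\sum_j\frac{\dot x_j^2}{x_j}=\frac n2(\log\mathcal D)' .$$
By the extremal property of Chebyshev polynomials, a polynomial of degree $k$ bounded by $1$ on $[0,\frac12]$ is at most $(3+\sqrt8)^k\le6^k$ at $1$. As $\mathcal D$ is positive and nondecreasing, $\mathcal D(1)\le6^{mn}\mathcal D(t_0)$. Hence $\mathcal I(\gamma)\le\mathcal I(x(t_0))+mn^2$, which proves (9). ∎

### 6.4 Comparison of the eigenvalues with the roots

Here we prove Proposition 3.

**Smoothing.** Let $k(r)$ be the probability density proportional to $\prod_{a=1}^3(r^2+a^2)^{-1}$. Write
$$k(r)=\sum_{a\in\{\pm1,\pm2,\pm3\}}\frac{b_a}{r+\mathrm ia}.$$
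The $b_a$ are purely imaginary, $b_{-a}=-b_a$, and $\sum_ab_aa^q=0$ for $0\le q\le4$. Let $\rho_J=k*\mu_J$, with distribution function $F_J$. Since $k$ has a finite fourth moment,
$$\mathbb E\,d(\mu_J,\rho_J)^2\lesssim\mathbb E\int(1+r^2)\,d\mu_J=2n+2\sum_ie_i. \tag{12}$$

Fix $i\notin J$ and condition on the columns in $J$. Put $v(\zeta)=\operatorname{Var}_\nu\frac1{\zeta-r}$. Subtracting the constant $1/\zeta$ shows that $|\zeta|^2v(\zeta)\le\int r^2|\zeta-r|^{-2}d\nu$. Hence
$$\int|\xi+\mathrm i\eta|^2\,v(\xi+\mathrm i\eta)\,d\xi\le\pi e_i/|\eta|. \tag{13}$$

Let $\zeta_a=\xi+\mathrm ia$ and $u_a=u(\zeta_a)$. Integrating $\rho_{J\cup i}-\rho_J$ from $-\infty$ gives, with the principal logarithm,
$$F_{J\cup i}(\xi)-F_J(\xi)=\sum_ab_a\log(1+u_a)=U+\Xi,\qquad U:=\sum_ab_au_a .$$
The real parts of the logarithms cancel in conjugate pairs, so $|U+\Xi|\lesssim1$. Put $\bar v(\xi)=\sum_av(\zeta_a)$. By (13), $\int\xi^2\bar v\,d\xi\lesssim e_i$. We claim that
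$$\mathbb E_i|\Xi|\lesssim\bar v,\qquad\mathbb E_i|\Xi|\lesssim\big(\bar v\cdot(k*\nu)\big)^{1/2}. \tag{14}$$

Let $u_*=\max_a|u_a|$. If $u_*\le\frac12$, Taylor's formula gives $|\Xi|\lesssim u_*^2$. Otherwise $|\Xi|\lesssim1+u_*\lesssim u_*^2$. The first bound now follows from (5).

For the second, put $h_q=\int(1+(\xi-r)^2)^{-q}\nu(dr)$. Then $\bar v\lesssim h_1$, $|g(\zeta_a)|^2\le h_1$ and $h_3\lesssim k*\nu$. Also $h_q\le h_3^{q/3}$ for $q=1,2$. Define
$$\Delta=u_2-u_1,\qquad\Delta_a=u_a-u_1-(a-1)\Delta .$$
The functions $\phi$ of Lemma 7 for these two combinations are
$$\frac{-\mathrm i}{(\zeta_1-r)(\zeta_2-r)}\qquad\text{and}\qquad\frac{-(a-1)(a-2)}{(\zeta_1-r)(\zeta_2-r)(\zeta_a-r)} .$$
So (5) gives
$$\mathbb E_i|\Delta_a|^2\lesssim h_3,\qquad\mathbb E_i|\Delta|^4\lesssim h_2h_1\le h_3,\qquad\mathbb E_iu_*^4\lesssim\bar vh_1\lesssim(\bar vh_3)^{1/2}.$$

On $\{u_*\le\frac12\}$, expand $\Psi(w)=\log(1+w)-w$ about $u_1$. Since $|\Psi'(u_1)|\le2u_*$,
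$$\Psi(u_a)=\Psi(u_1)+(a-1)\Psi'(u_1)\Delta+\tfrac12(a-1)^2\Psi''(u_1)\Delta^2+O\big(u_*(|\Delta_a|+|\Delta|^2)\big).$$
The terms polynomial in $a$ cancel in $\Xi=\sum_ab_a\Psi(u_a)$. On $\{u_*>\frac12\}$ we have $|\Xi|\lesssim u_*^4$. Cauchy–Schwarz and the moment bounds above complete the proof of (14).

**Computation of the mean.** Let $F_t=\mathbb EF_{J_t}$ and $\rho_t=\mathbb E\rho_{J_t}$. We use (7), $\mathbb E_iU=0$, the second bound in (14), and $\sum_i\nu_{J,i}\le\mu_J$. By Cauchy–Schwarz,
$$(\partial_tF_t)^2\lesssim\frac{\rho_t}{(1-t)^2}\,\mathbb E\sum_{i\notin J_t}\bar v_{J_t,i} .$$
Each index is absent from $J_t$ with probability $1-t$, so
$$\int\xi^2(\partial_tF_t)^2/\rho_t\,d\xi\lesssim(1-t)^{-1}\sum_ie_i .$$
Since $(1-t)^{-1/2}$ is integrable, (4) gives
$$d(\rho_\emptyset,\mathbb E\rho_{[n]})^2\lesssim\sum_ie_i. \tag{15}$$

**Computation of the variance.** We next show that, for $i\notin J$,
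$$\mathbb E_i\,d(\rho_{J\cup i},\rho_J)^2\lesssim1+e_i. \tag{16}$$

Let $I_j$ be the interval between the $j$th atoms of $\mu_J$ and $\mu_{J\cup i}$, counted with multiplicity. Let $L_j$ be its length and $o_j$ its midpoint. For $\operatorname{Im}\zeta>0$, $\arg(1+u(\zeta))$ is a signed sum of the angles that the $I_j$ subtend at $\zeta$. By Lemma 7 it lies in $(-\pi,\pi)$.

Letting $\zeta$ approach the real line shows that the counting functions of the two measures differ by at most one. So the $I_j$ have disjoint interiors, and the angles sum to at most $\pi$.

Call $I_j$ *long* if $L_j\ge20$, and *short* otherwise. Consider the box of points $\zeta=\xi+\mathrm i\eta$ with $|\xi-o_j|\le L_j/4$ and $L_j/20\le\eta\le L_j/10$. On this box, $I_j$ subtends an angle of at least $3\pi/4$. So $|\arg(1+u)|\ge\pi/2$, and thus $|u|\ge1$. Also $|\zeta|^2\gtrsim o_j^2+L_j^2$ there. The boxes are disjoint, so
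$$\Lambda:=\sum_{\text{long}}L_j^2(o_j^2+L_j^2)\lesssim\iint_{\eta\ge1}|\zeta|^2|u(\zeta)|^4\,d\xi\,d\eta .$$
For $\eta\ge1$, (5) gives $\mathbb E_i|u|^4\lesssim v(\zeta)/\eta^2$. With (13), we obtain $\mathbb E_i\Lambda\lesssim e_i$.

Move the atoms of $\mu_J$ along the short intervals only, and smooth by $k$. Call the resulting density $\tilde\rho$ and its distribution function $\tilde F$. Transport along the long intervals gives $d(\tilde\rho,\rho_{J\cup i})^2\lesssim\Lambda$.

Since $k(r+r')\asymp k(r)$ for $|r'|\le20$, we have $\tilde\rho\asymp\rho_J$ and $|\tilde F-F_J|\lesssim\rho_J$. Write $\tilde F-F_J=U+\Xi'$, where $|\Xi'|\le|\Xi|+\sum_{\text{long}}k*\mathbf 1_{I_j}$. Apply (4) along the linear path, and separate the cases $|\Xi'|\le|U|$ and $|\Xi'|>|U|$. This gives
$$d(\tilde\rho,\rho_J)^2\lesssim\int\xi^2\Big(\frac{U^2}{\rho_J}+|\Xi'|\Big)d\xi\lesssim\int\xi^2\Big(\frac{U^2}{\rho_J}+|\Xi|\Big)d\xi+\Lambda .$$

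Every atom of $\nu$ is an atom of $\mu_J$, so (5) gives
$$\mathbb E_iU^2\lesssim\int k(\xi-r)^2\,\nu(dr)\le\rho_J\cdot(k*\nu).$$
Also $\int\xi^2(k*\nu)\,d\xi\lesssim1+e_i$. Together with the first bound in (14), this proves (16).

**Expectation bound.** Let $\rho'$ be an independent copy of $\rho_{[n]}$. We use convexity of $d^2$, then Efron–Stein for the quantile functions, and then (16):
$$\mathbb E\,d(\rho_{[n]},\mathbb E\rho_{[n]})^2\le\mathbb E\,d(\rho_{[n]},\rho')^2\le2\sum_i\mathbb E\,d(\rho_{[n]},\rho_{[n]\setminus i})^2\lesssim n+\sum_ie_i .$$
Finally, $d(\mu_{[n]},\mu_\emptyset)^2=2\|\hat\lambda-\gamma\|^2$ and $\sum_ie_i\le\operatorname{tr}A+mn$. Proposition 3 follows from (12), (15) and the triangle inequality. ∎

### 6.5 Lower bound on the fluctuation

**Lemma 9.** *If $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta>0$, then*
$$\mathbb E\left|\frac{\det(\zeta^2I-\hat A)}{p(\zeta^2)}\right|^2\le\exp\Big(\kappa^2\sum_l|\zeta-\sqrt{\gamma_l}|^{-2}\Big).$$

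*Proof.* Write $\zeta=\xi+\mathrm i\eta$ and $f_J=p_J(\zeta^2)$. For fixed $\xi$, let $\Phi(t,\eta)=\mathbb E|f_{J_t}|^2$. For $i\notin J$, (5) gives $\mathbb E_i|u|^2\le-\kappa^2\operatorname{Im}g/\eta$. Hence
$$\mathbb E_i|f_{J\cup i}|^2-|f_J|^2\le\frac{\kappa^2}\eta\operatorname{Im}\Big(f_J\,\overline{\zeta p_J^{(i)}(\zeta^2)}\Big).$$
The expectation of the right side does not change if $J$ is replaced by $J\cup i$, because $p_J^{(i)}$ does not involve $X_i$.

Sum over $i$, using (7) and $\sum_i\zeta p_J^{(i)}(\zeta^2)=\frac12\partial_\zeta f_J$. This gives
$$\partial_t\Phi\le\frac{\kappa^2}{4\eta}\,\partial_\eta\Phi .$$
So $\Phi\big(t,\sqrt{\eta^2+\kappa^2(1-t)/2}\big)$ is nonincreasing in $t$. Comparing $t=1$ with $t=0$ bounds the required expectation by
$$\prod_{l,\pm}\Big(1+\frac{\kappa^2}{2|\zeta\pm\sqrt{\gamma_l}|^2}\Big).$$
The lemma follows because $|\zeta+\sqrt{\gamma_l}|\ge|\zeta-\sqrt{\gamma_l}|$. ∎

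**Proof of Proposition 4.** Constants may now depend on $L$ as well as $K$.

**Good indices.** Write $c_{jl}=c_{jl}(\gamma)$. Given $L_1\ge1$, call $j$ *good* if
$$\lambda_j\ge4L_1m^2\qquad\text{and}\qquad(\gamma_j-\lambda_j)^2+\Big(\sum_lc_{jl}\Big)^2+\sum_lc_{jl}^2\le L_1\lambda_j .$$
By Proposition 2 and (10), the left sides of the second condition sum to $\lesssim T^2\lesssim\operatorname{tr}A$. Choose $L_1=L_1(K,L)$ so that the indices violating it carry at most a quarter of $\operatorname{tr}A$. Set $M=16L_1$, so that the same holds for the first condition. Then
$$\sum_{j\text{ good}}\lambda_j\ge\tfrac12\operatorname{tr}A .$$

Fix a good $j$, and put $\zeta_j=\sqrt{\gamma_j}+\mathrm i$ and $z=z_j=\zeta_j^2$. We have $|\sqrt{\gamma_j}-s_j|\le\sqrt{L_1}\le s_j/2$. Therefore
$$\operatorname{Im}z\asymp|z-\gamma_j|\asymp s_j,\qquad|z-\lambda_j|\lesssim s_j,\qquad n\le m\le s_j .$$
For $l\ne j$,
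$$|z-\gamma_l|\ge|\gamma_j-\gamma_l|\ge\gamma_j/|c_{jl}|,\qquad|\zeta_j-\sqrt{\gamma_l}|^{-2}\le2c_{jl}^2/\gamma_j .$$
Also $\sum_{l\ne j}(\gamma_j-\gamma_l)^{-1}=(n-1+\sum_lc_{jl})/(2\gamma_j)=O(1/s_j)$. These estimates give
$$\sum_l|\zeta_j-\sqrt{\gamma_l}|^{-2}\lesssim1,\qquad\Big|\frac{p'}p(z)\Big|\lesssim\frac1{s_j},\qquad\Big|\Big(\frac{p'}p\Big)'(z)\Big|\lesssim\frac1{s_j^2}. \tag{17}$$

**Sensitivity to $\lambda_j$.** Let
$$q=-\frac{\partial p}{\partial\lambda_j}=e^{-\mathcal L}\prod_{l\ne j}(z-\lambda_l).$$
The residues of $q/p$ are nonnegative by (11) and continuity. They sum to one because $q$ is monic of degree $n-1$. So $f=p/q$ is the reciprocal Cauchy transform of a probability measure. Its representation in Section 6.1 gives
$$\operatorname{Im}f\ge\operatorname{Im}z,\qquad|f'|\le\frac{\operatorname{Im}f}{\operatorname{Im}z},\qquad|f''|\le\frac{2\operatorname{Im}f}{(\operatorname{Im}z)^2}.$$
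Since $q'/q=p'/p-f'/f$, (17) yields $|q'/q|\lesssim s_j^{-1}$ and $|q''/q|\lesssim s_j^{-2}$ at $z$.

The commutators $[\mathcal L,z]=2z\partial_z+\alpha$ and $[\mathcal L,z\partial_z]=\mathcal L$ give
$$p=(z-\lambda_j-\alpha)q-2zq'+zq''+\alpha q' .$$
Hence $|f(z)|\lesssim s_j$. The number $a=-2s_j/f(z)$ therefore satisfies
$$\operatorname{Im}a\gtrsim1,\qquad|a|\lesssim1. \tag{18}$$

**Fluctuation of the phase.** Take a singular value decomposition $Y=\sum_ls_l\mathbf u_l\mathbf v_l^T$. Put
$$G=\mathbf u_j^TW\mathbf v_j,\qquad Z=\det(zI-\hat A)/p(z).$$
Then $\mathbb EG^4\lesssim1$ and $\mathbb EZ=1$. By Lemma 9 and (17), $\mathbb E|Z|^2\lesssim1$.

The determinant has degree at most two in each entry of $W$. By Assumption 3, $\mathbb E[W_{ti}\,h(W_{ti})]=\mathbb Eh'(W_{ti})$ for every quadratic $h$. So $\mathbb E[G\det(zI-\hat A)]$ is the derivative of $p(z)$ as $Y$ moves in the direction $\mathbf u_j\mathbf v_j^T$. This derivative is $-2s_jq(z)$, and hence $\mathbb E[GZ]=a$.

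Define
$$\vartheta_j=\sum_l\big(\arg(z_j-\hat\lambda_l)-\arg(z_j-\lambda_l)\big),$$
and let $\theta$ be the deterministic argument of $\det(zI-A)/p(z)$. Then $\operatorname{Im}(e^{-\mathrm i\theta}Z)=|Z|\sin\vartheta_j$. By (18) and Hölder's inequality,
$$1\lesssim|\sin\theta|+|\operatorname{Im}(e^{-\mathrm i\theta}a)|\le\mathbb E\big[(1+|G|)\,|Z|\,|\sin\vartheta_j|\big]\lesssim(\mathbb E\sin^4\vartheta_j)^{1/4}.$$
Thus $\mathbb E\min(1,|\vartheta_j|)\gtrsim1$ for every good $j$.

Let $\Omega=\sum_{j\text{ good}}\lambda_j\min(1,|\vartheta_j|)$. Then $\Omega\le\operatorname{tr}A$ and $\mathbb E\Omega\gtrsim\operatorname{tr}A$. So there is a constant $c_0>0$ with
$$\mathbb P(\Omega\ge c_0\operatorname{tr}A)\ge c_0. \tag{19}$$

**From phases to eigenvalues.** Let $r\ge0$, and let $j_0$ be the good index for which $\sqrt{\gamma_{j_0}}$ is closest to $r$. For every good $j$ we have $|\zeta_{j_0}-\sqrt{\gamma_j}|\le2|\zeta_j-r|$. So (17) gives $\sum_{j\text{ good}}|\zeta_j-r|^{-2}\lesssim1$. Therefore
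$$\sum_{j\text{ good}}\frac{\lambda_j\operatorname{Im}z_j}{|z_j-r^2|^2}\lesssim\sum_{j\text{ good}}\frac{\sqrt{\gamma_j}}{|\zeta_j-r|^2}\le\sum_{j\text{ good}}\frac{r+|\zeta_j-r|}{|\zeta_j-r|^2}\lesssim r+\sqrt n .$$
The derivative of $\arg(z_j-x)$ in $x$ is $\operatorname{Im}z_j/|z_j-x|^2$. Integrating between $\lambda_l$ and $\hat\lambda_l$ gives
$$\Omega\lesssim\sum_l|\hat\lambda_l-\lambda_l|\Big(\sqrt{\lambda_l}+\sqrt{\hat\lambda_l}+\sqrt n\Big)\lesssim\|\hat\lambda-\lambda\|\big(\sqrt{\operatorname{tr}A}+\|W\|_F+n\big).$$

By Markov's inequality, $\|W\|_F^2\le2mn/c_0$ outside an event of probability at most $c_0/2$. Also $n^2\le mn\le\operatorname{tr}A$. By (19), $\|\hat\lambda-\lambda\|\gtrsim\sqrt{\operatorname{tr}A}$ with probability at least $c_0/2$. This proves Proposition 4. ∎
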